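# Fusion and Reverse Mode Achieve Optimal Transcendental Depth, up to a Factor of Four, on Exp-Rational Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable array languages are routinely extended with hand-crafted primitives and derivatives. We bound the parallelism that any such extension can expose. We study *exp-rational* programs, built from arithmetic, exp, sin and cos, under exact real semantics. Depth counts only the non-arithmetic operations on a critical path.

Suppose that such a function, or its gradient, is computed on some open set in depth $d$, by a circuit of any size with arbitrary $C^\infty$ primitives of $k$ arguments. We prove that the function then has a program of depth at most $4d$ that uses only exponentials and fused exp-rational kernels whose arguments have at most $k$ degrees of freedom. Reverse mode gives the gradient at the same depth.

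As an application, a tanh recurrence of length $\ell$ and width $b$, with any invertible weight matrix without zero entries, needs depth at least $\ell/(\lfloor k/b\rfloor+5)$, and so does its gradient. Hence no smooth primitives allow one term built from maps and associative reductions and scans to compute it at all lengths.

## 1 Introduction

Huot and Shaikhha [HS22] give a purely functional reverse-mode automatic differentiation (AD) for an array language whose scalar operations may be any smooth functions. Their core language iterates with the associative, parallel `reduce`, and they treat the sequential `foldl` separately. They explain how to add primitives with hand-crafted derivatives, and observe that little theory supports this common practice.

Efficiency theorems for AD compare a gradient with the program it came from. They do not say whether an expert, free to invent primitives, could write a much better gradient. This is a question about *every* smooth program with a given denotation.

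We answer it for exp-rational programs and for *transcendental depth*, the number of successive rounds of non-arithmetic operations. Up to a factor of four, whatever can be achieved with invented $k$-ary primitives can be achieved by three ordinary techniques:

1. rewriting with arithmetic identities and $e^{s+t}=e^se^t$;
2. fusing subprograms whose arguments have at most $k$ degrees of freedom;
3. reverse mode.

The result concerns exact computation. It asserts that a good fused program exists, and it does not bound that program's arithmetic.

| | This paper | [Kun76, Cuc92] | [Rit48] | [FKF20] | [MJL+26] |
|---|:-:|:-:|:-:|:-:|:-:|
| Arbitrary smooth primitives | ● | ○ | ○ | ● | ○ |
| Competitors of unbounded size | ● | ● | ● | ○ | ○ |
| Unconditional | ● | ● | ● | ● | ○ |
| Finite precision | ○ | ○ | ○ | ○ | ● |

*Table 1. Scope of some impossibility results for composed functions.*

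### 1.1 Examples

**Example 1.1 (A fold that collapses).** The recurrence $x_i=\log(1+e^{x_{i-1}+a_i})$ looks sequential. However, $s_i=e^{x_i}$ satisfies $s_i=1+e^{a_i}s_{i-1}$. One round of exponentials, some arithmetic and one logarithm compute $x_\ell$ for any $\ell$. So the nesting of a smooth program is no evidence that its function is deep.

**Example 1.2 (Rewriting enables fusion).** Let $x_1=\exp(c+a_1)$ and $x_{i+1}=\exp(x_ie^{-a_i}+a_{i+1})$, with inputs $c,a_1,\dots,a_\ell$. Every step reads a new input. Splitting the exponentials gives
$$x_\ell=e^{a_\ell}\cdot\exp(\exp(\cdots\exp(c)\cdots)),$$
and the second factor is a single unary kernel.

**Example 1.3 (A fold that does not collapse).** For $x_i=\tanh(x_{i-1}+a_i)$, fusing blocks of $k$ steps gives depth $\lceil \ell/k\rceil$. We show that no smooth $k$-ary primitives give depth below $\ell/(k+5)$.

### 1.2 Contributions

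- We define smooth circuits and fused programs (Section 3), and a normal form that describes partial knowledge of a program by an integer lattice (Section 4).
- We show that one arbitrary primitive can be replaced by a kernel, and that any number of primitives working in parallel gain at most two further rounds of exponentials (Section 5).
- We deduce the factor-four theorem for every exp-rational program and its gradient (Section 6).
- We determine the depth of dense tanh recurrences up to a constant factor, and separate `foldl` from the associative array operations (Section 7).

## 2 Reasoning about unknown primitives

### 2.1 Rudiments of differential algebra

All fields have characteristic zero. A *differential field* has commuting derivations $\partial_1,\dots,\partial_n$. We write $\nabla w=(\partial_1w,\dots,\partial_nw)$ and call $w$ *constant* if $\nabla w=0$. Juxtaposition of fields denotes their compositum. We write $\operatorname{acl}$ for algebraic closure, to which derivations extend uniquely. We use four standard facts.

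**Fact A** ([Ax71, Theorem 3]). Let $D$ be a derivation of a field, with kernel $C$. Let $y_i\neq0$ and $Dy_i=y_iDg_i$ for $1\le i\le m$, where $m\ge1$. If the $g_i$ are $\mathbb Q$-linearly independent modulo $C$, then $\operatorname{trdeg}_C C(g,y)\ge m+1$.

**Fact B** ([Ros76, Proposition 4]). Let $F\subseteq H$ be fields, and let $\Omega_{H/F}$ be the space of Kähler differentials, whose dimension is $\operatorname{trdeg}_FH$. Suppose that $\sum_j\beta_j\,dy_j/y_j=dh$ in $\Omega_{H/F}$, where the $\beta_j\in F$ are $\mathbb Q$-linearly independent. Then $h$ and all the $y_j$ are algebraic over $F$.

**Fact C.** Let $\Delta$ be a set of derivations of $L$ with common kernel $C$, and let $L_0$ be a $\Delta$-stable subfield. Then $L_0$ and $C$ are linearly disjoint over $C_0=C\cap L_0$. (Normalize one coefficient of a shortest linear relation to $1$ and apply $\Delta$.) Hence, for a subfield $G\subseteq L_0$, a tuple in $L_0$ that is algebraically independent over $GC_0$ remains so over $GC$.

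**Fact D.** Let $B$ be an algebraically closed differential subfield of $L_0$. The $M$-fold tensor power of $L_0$ over $B$ is a domain, with derivations given by the Leibniz rule. The algebraic closure $L$ of its fraction field therefore receives differential embeddings $\iota_1,\dots,\iota_M:L_0\to L$ that fix $B$. If we take one tuple from each copy, each algebraically independent over $B$, then they are jointly algebraically independent over $B$. We call the $\iota_t$ *independent copies of $L_0$ over $B$*.

### 2.2 Issues and insights

**Issue 1.** A smooth primitive has no degree and need not satisfy a differential equation. Classical invariants of rational or elementary circuits do not apply to it.

**Issue 2.** A round may contain any number of primitives. An intermediate value of the source can be spread over all of them, so it is not enough to inspect them one at a time.

**Insight 1.** The output of a primitive is constant in every direction in which its arguments are constant. We use no other property of primitives.

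**Insight 2.** A differential field can share with an exp-rational program only what is generated by monomials in the program's exponentials. Progress is thus the growth of a lattice.

**Insight 3.** For a round of $N$ primitives, we build $M^N$ copies of the computation in which each primitive takes at most $M^{N-1}$ values. Three nested exponentials that escape every single primitive would give $M^N$ algebraically independent outputs. This is impossible for large $M$.

## 3 Languages and cost model

### 3.1 Source language

An *exp-rational program* is a straight-line program with real inputs $a=(a_1,\dots,a_n)$, complex constants, and operations $+,\times,\div,\exp$. Each use of $\sin$, $\cos$, $\tanh$ or the logistic function costs one exponential. A term of [HS22] with these scalar operations unrolls to such a program.

We fix a nonempty connected open set $U\subseteq\mathbb R^n$ on which the program never divides by zero. Its output is a function $f:U\to\mathbb R$.

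### 3.2 Smooth circuits

Fix $k\ge1$. A *smooth $k$-circuit* is a finite straight-line program with real values. It may use real constants, $+,\times,\div$, and *primitives* $\chi(u_1,\dots,u_k)$. Here $\chi$ is any $C^\infty$ function on an open subset of $\mathbb R^k$, and each occurrence may use a different $\chi$.

The *depth* is the largest number of primitives on a dependency path. We write $\operatorname{depth}_k(f)$ for the least depth of a circuit that computes $f$ on some nonempty open subset of $U$, and define $\operatorname{depth}_k(\nabla f)$ likewise. Since size and arithmetic are free, a lower bound on depth also bounds parallel time with any number of processors.

### 3.3 Fused programs

A *$k$-kernel* is either a single exponential, or an exp-rational subprogram applied to earlier values $v_1,\dots,v_s$ such that
$$a\longmapsto(\operatorname{Re}v_1,\operatorname{Im}v_1,\dots,\operatorname{Re}v_s,\operatorname{Im}v_s)$$
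has Jacobian rank at most $k$ everywhere. A kernel returns all its intermediate values.

A *fused $k$-program* consists of arithmetic and $k$-kernels. Its depth is the largest number of kernels on a dependency path. We write $\operatorname{fuse}_k(f)$ for the least depth of a fused $k$-program that computes $f$ on some nonempty open subset of $U$.

**Lemma 3.1.** *Reverse mode turns a fused $k$-program for $f$ into one for $\nabla f$ with the same kernels and depth. Moreover, $\operatorname{depth}_k(f)$ and $\operatorname{depth}_k(\nabla f)$ are at most $\operatorname{fuse}_k(f)$.*

*Proof.* The partial derivatives of $+,\times,\div,\exp$ are rational functions of their arguments and results. So the reverse pass only performs arithmetic on values of the forward pass.

To obtain a smooth circuit, split complex values into real and imaginary parts. A single exponential $e^{s+it}=e^s(\cos t+i\sin t)$ takes three unary primitives in parallel. For any other kernel, pass to an open set where its Jacobian has constant rank. Locally, at most $k$ of its real arguments determine the others smoothly. Each real output of the kernel is then one $k$-ary primitive. ∎

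## 4 Tower normal form

### 4.1 Towers

A *tower* over a differential field $F$ is a sequence of pairs $(g_i,y_i)$, $1\le i\le r$, in a differential extension, such that
$$y_i\ne0,\qquad \nabla y_i=y_i\nabla g_i,\qquad g_i\in F(y_1,\dots,y_{i-1}).$$
For $v\in\mathbb Z^r$ put $y^v=\prod_i y_i^{v_i}$ and $g_v=\sum_i v_ig_i$. We call $g_v$ the *exponent* of $y^v$. A subgroup $V\subseteq\mathbb Z^r$ is *saturated* if $\mathbb Z^r/V$ is torsion-free.

The next lemma is a relative form of the classical structure theorem [Ris79]. Its proof follows the method of Ax and Rosenlicht.

**Lemma 4.1.** *Let $(g_i,y_i)$ be a tower over an algebraically closed differential field $F$ that contains all constants of $F(y)$. Put $V=\{v:y^v\in F\}$. Then $V$ is saturated, and:*

*(a) if $v_1,\dots,v_s$ are linearly independent modulo $V$, then $y^{v_1},\dots,y^{v_s}$ are algebraically independent over $F$;*

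*(b) $g_v\in F$ for every $v\in V$;*

*(c) if $h\in F(y)$ and $\nabla h\in F^n$, then $h\in F$.*

*Proof.* Saturation holds because $F$ is algebraically closed. Put $H=F(y)$. Each derivation $\partial=\partial_j$ preserves $F$, so it acts on $\Omega_{H/F}$ by $\partial(p\,dq)=(\partial p)\,dq+p\,d(\partial q)$. The forms
$$\omega_i=dy_i/y_i-dg_i$$
are killed by every $\partial_j$. They span $\Omega_{H/F}$, because $dg_i$ is a combination of $dy_1,\dots,dy_{i-1}$.

For any finite family of forms killed by all $\partial_j$, the space of $H$-linear relations is stable under the $\partial_j$. Its reduced row echelon basis therefore has constant entries.

Suppose that $\sum_ic_i\omega_i=dh$ with $c$ constant. Write $c=\sum_j\beta_jv_j$, with $v_j\in\mathbb Z^r$ and $\mathbb Q$-linearly independent constants $\beta_j$. Then
$$\sum_j\beta_j\,dy^{v_j}/y^{v_j}=d\Big(h+\sum_ic_ig_i\Big).$$
Fact B gives $v_j\in V$ for all $j$. We have shown, for constant $c$, that
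$$\textstyle\sum_ic_i\omega_i=dh\quad\Longrightarrow\quad c\in\operatorname{span}V.\tag{1}$$

Taking $h=0$, all relations among the $\omega_i$ lie in $\operatorname{span}V$. So $\operatorname{trdeg}_FH\ge r-\operatorname{rank}V$. On the other hand, $H$ is algebraic over the field generated by $F$ and the monomials of any maximal family that is independent modulo $V$. Hence equality holds, and (a) follows.

By this dimension count, the space of relations is exactly $\operatorname{span}V$. For $v\in V$ we obtain $dg_v=-\sum_iv_i\omega_i=0$, which proves (b).

In (c), the form $dh$ is killed by every $\partial_j$, so it is a constant combination of the $\omega_i$. By (1), that combination is zero. Thus $h\in F$. ∎

### 4.2 From programs to towers

Put $T_0=\mathbb C(a)$. For a point $a^*\in U$, let
$$E=\operatorname{acl}\big(\operatorname{Frac}\,\mathbb C[[a-a^*]]\big).$$
The constants of the fraction field are $\mathbb C$, as expansion in iterated Laurent series shows. The same therefore holds for $E$. Since $U$ is connected, Taylor expansion embeds the quotients of analytic functions on $U$ into $E$.

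**Lemma 4.2 (Normal form).** *There are analytic functions $g_i$ on $U$ such that the pairs $(g_i,y_i=e^{g_i})$ form a tower over $T_0$, the $g_i$ are $\mathbb Q$-linearly independent modulo $\mathbb C$, and $f\in T:=T_0(y)$. The length of the tower is at most the number of exponentials in the program. In any such tower, the $y_i$ are algebraically independent over $T_0$.*

*Proof.* Process the exponentials of the program in order, and let $g$ be the next argument. If $g$ is independent of the previous $g_j$ modulo $\mathbb C$, append it. Otherwise $g=c+\sum_j(m_j/m)g_j$ with integers $m_j$ and $m\geq1$. Replace every $g_j$ by $g_j/m$. All fields in the tower can only grow, and now $e^g=e^c\prod_j y_j^{m_j}$.

For independence, apply Lemma 4.1 with $F=\operatorname{acl}T_0$. A nonzero $v\in V$ would give $g_v,y^v\in F$, with $\partial_jg_v\ne0$ for some $j$. But $F$ has transcendence degree one over the kernel of $\partial_j$, contradicting Fact A. ∎

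We fix such a tower, of length $r$, and regard $T$ as a subfield of $E$.

### 4.3 Closed lattices

Let $Z_1,\dots,Z_s$ be algebraically independent over a field $K$, and order $\mathbb Z^s$ lexicographically. Each $h\in K(Z)$ has a unique expansion $\sum_\alpha h_\alpha Z^\alpha$ in the field of series with well-ordered support. For every subgroup $A\subseteq\mathbb Z^s$,
$$h\in K(Z^\alpha:\alpha\in A)\iff\operatorname{supp}h\subseteq A.\tag{2}$$
The forward implication holds because the series supported in $A$ form a field. For the converse, write $Qh=P$ with polynomials $P$ and $Q\ne0$. Then restrict this equation to a coset of $A$ that meets $\operatorname{supp}Q$.

For a subgroup $V\subseteq\mathbb Z^r$, define
$$K_V=T_0(y^v:v\in V),\qquad V^+=\{v:g_v\in K_V\}.$$
Thus $V^+$ describes what one round of exponentials can compute from $K_V$. By (2), $K_V\cap K_W=K_{V\cap W}$.

Call $V$ *closed* if it is saturated and $V\subseteq V^+$. In that case $K_V$ is a differential field and $V^+$ is closed. Intersections of closed lattices are closed, and so is the saturation of a sum of closed lattices.

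A *stage* is an algebraically closed differential field $F$ with $T_0\subseteq F\subseteq E$. Its lattice is $\Lambda(F)=\{v:y^v\in F\}$.

**Lemma 4.3.**

*(a) If $V\subsetneq W$ are closed, then $V\subsetneq V^+\cap W$.*

*(b) If $F$ is a stage, then $\Lambda(F)$ is closed and $T\cap F=K_{\Lambda(F)}$.*

*(c) If $W\supseteq\Lambda(F)$ is closed, then $\operatorname{acl}(FK_W)$ is a stage with lattice $W$.*

*Proof.* (a) Choose $w\in W\setminus V$ whose last nonzero coordinate has the least possible index $i$. Then
$$g_w\in K_W\cap K_{\mathbb Z^{i-1}}=K_{W\cap\mathbb Z^{i-1}}\subseteq K_V.$$

(b) Put $V=\Lambda(F)$, and let $Y$ list the monomials of a basis of a complement of $V$. Then $T=K_V(Y)$, and $Y$ is algebraically independent over $F$ by Lemma 4.1(a). Hence $T\cap F=K_V$. Closedness now follows from Lemma 4.1(b).

(c) Both $F$ and $K_W$ are differential fields. If $v\notin W$, then $y^v$ is transcendental over $FK_W$ by Lemma 4.1(a). ∎

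## 5 Depth analysis

### 5.1 From circuits to stages

Let $u$ be a $k$-tuple in a stage $F$. Let $\Delta_u$ be the set of derivations $\sum_i c_i\partial_i$, with $c_i\in F$, that kill $u$. In any differential extension $L$ of $F$, their common kernel is the field
$$C_u(L)=\{w\in L:\nabla w\in\operatorname{span}_L(\nabla u_1,\dots,\nabla u_k)\}.$$

**Lemma 5.1.** *$FC_u(L)$ is a differential field.*

*Proof.* Discard entries of $u$ until their gradients form a basis of the span. For $w\in C_u(L)$, write $\nabla w=\sum_iw_i\nabla u_i$. Symmetry of second derivatives gives
$$\sum_i(\partial_pw_i\,\partial_qu_i-\partial_qw_i\,\partial_pu_i)=0.$$
Contracting the index $p$ with $D\in\Delta_u$ gives $\sum_i(Dw_i)\nabla u_i=0$. So each $w_i$ lies in $C_u(L)$, and $\nabla w$ has entries in $FC_u(L)$. ∎

Given a smooth circuit of depth $d$, choose $a^*$ in an open set on which it is correct. Replace every value by its Taylor series at $a^*$. This respects arithmetic and derivatives, whether or not the series converge. By the chain rule, a primitive with arguments $u$ has its output in $C_u(E)$.

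Define
$$F_0=\operatorname{acl}T_0,\qquad F_{t+1}=\operatorname{acl}\big(F_t\,C_{u^1}(E)\cdots C_{u^N}(E)\big),\tag{3}$$
where $u^1,\dots,u^N$ are the argument tuples of the primitives at depth $t+1$. By induction and Lemma 5.1, $F_t$ is a stage containing every value of depth at most $t$. By Lemma 4.2, $\Lambda(F_0)=0$.

### 5.2 One primitive

**Proposition 5.2.** *Let $u$ be a tuple in a stage $F$, and let $W=\Lambda(\operatorname{acl}(FC_u(E)))$. Then $Dg_w\in F$ for all $w\in W$ and $D\in\Delta_u$.*

*Proof.* By Lemma 4.1(b), both $g_w$ and $y^w$ are algebraic over $C_u(E)(S)$ for some finite $S\subseteq F$. Take $M>|S|$ independent copies $\iota_t:E\to L$ over $F$. They commute with $D$, whose coefficients lie in $F$.

Let $C$ be the kernel of $D$ in $L$. All the $\iota_tg_w$ and $\iota_ty^w$ are algebraic over $C(S)$. By Fact A, some nontrivial rational combination $\sum_t m_t\,\iota_tg_w$ lies in $C$. Applying $D$ gives $\sum_tm_t\,\iota_t(Dg_w)=0$. If $Dg_w$ were outside $F$, its copies would be algebraically independent over $F$, a contradiction. ∎

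We now turn this differential condition into a program, generalizing the splitting in Example 1.2.

**Proposition 5.3 (Replacing a primitive by a kernel).** *In Proposition 5.2, suppose that $u$ consists of $k$ real power series. Put $V=\Lambda(F)$ and $s=\operatorname{rank}(W/V)$. There is a basis $w_1,\dots,w_s$ of $W$ modulo $V$ with the following property. For every integer $m\ge1$, the functions $\exp(g_{w_i}/m)$ can be computed from elements of $K_V$ by arithmetic, one round of $s$ single exponentials, and one $k$-kernel containing $s$ exponentials.*

*Proof.* By iterating Lemma 4.3(a), choose the basis so that $Y_i=y^{w_i}$ and $G_i=g_{w_i}$ satisfy $G_i\in K_V(Y_1,\dots,Y_{i-1})$. The $Y_i$ are algebraically independent over $F$. Write $C=C_u(E)$.

*Splitting the exponents.* Expand $G_i$ in $Y$ over $K_V$. Let $f_i\in K_V$ be its constant term, and put $c_i=G_i-f_i$. For $D\in\Delta_u$ we have $DG_j\in F$. Hence the termwise rule
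$$D(\gamma Y^\alpha)=\Big(D\gamma+\gamma\sum_j\alpha_jDG_j\Big)Y^\alpha\qquad(\gamma\in F)$$
defines a derivation on series over $F$, and it agrees with $D$ on $F(Y)$. Since $DG_i\in F$, it kills each nonconstant term of $G_i$. So each of these terms lies in $C$, and so does $c_i$.

*Expressing $c_i$.* Let $A\subseteq\mathbb Z^{i-1}$ be the group generated by $\operatorname{supp}c_i$, and fix a basis of $A$. Products and quotients of terms of $c_i$ give, for each basis vector $\alpha$, an element
$$\mu_\alpha=\gamma_\alpha Y^\alpha\in C,\qquad \gamma_\alpha\in K_V^\times.$$
The $\mu_\alpha$ are algebraically independent over $F$. By (2), $c_i=P(\mu)/Q(\mu)$ for coprime polynomials $P,Q$ over $K_V$. Normalize one coefficient of $Q$ to $1$.

For $D\in\Delta_u$, let $P^D$ and $Q^D$ be obtained by applying $D$ to the coefficients. From $Dc_i=0$ and $D\mu=0$ we get $P^DQ=PQ^D$ as polynomials over $F$. Thus $Q$ divides $Q^D$. Comparing degrees and the normalized coefficient gives $Q^D=0$, and then $P^D=0$. All coefficients of $P$ and $Q$ therefore lie in $K_V\cap C$.

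*The program.* First compute all $\exp(f_j/m)$ in parallel. By arithmetic, form the elements
$$\nu_\alpha=\gamma_\alpha\prod_j\exp(f_j)^{\alpha_j},\qquad\text{so that}\qquad\mu_\alpha=\nu_\alpha\prod_{j<i}\exp(c_j)^{\alpha_j}.$$
The kernel takes as arguments the $\nu_\alpha$ and the coefficients of $P$ and $Q$, for all $i$. For $i=1,\dots,s$ in turn, it computes the $\mu_\alpha$, then $c_i$, then $\exp(c_i/m)$ and its $m$-th power. Finally, outside the kernel, we form
$$\exp(G_i/m)=\exp(f_i/m)\exp(c_i/m).$$

*The rank.* The coefficients of $P$ and $Q$ have gradients in $T^n\cap\operatorname{span}_E\nabla u$. The same set contains
$$\nabla\nu_\alpha/\nu_\alpha=\nabla\mu_\alpha/\mu_\alpha-\sum_j\alpha_j\nabla c_j.$$
Since $u$ is real, the complex conjugates of these vectors also lie in $\operatorname{span}_E\nabla u$. All $(k+1)$-minors of these vectors and their conjugates vanish in $E$, and hence as functions. So the real Jacobian of the kernel's arguments has rank at most $k$. ∎

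### 5.3 One round of primitives

**Proposition 5.4.** *Let $u^1,\dots,u^N$ be tuples in a stage $F$, with $N\ge1$, and put $C_j=C_{u^j}(E)$. Define*
$$W_j=\Lambda(\operatorname{acl}(FC_j)),\qquad V'=\Lambda(\operatorname{acl}(FC_1\cdots C_N)).$$
*Let $W$ be the saturation of $\sum_jW_j$, and let $X=V'\cap W^+$. Then $W\subseteq X\subseteq V'\subseteq X^+$. In particular, $V'\subseteq W^{++}$.*

*Proof.* Only the inclusion $V'\subseteq X^+$ needs an argument. Suppose that $X'=V'\cap X^+$ is smaller than $V'$. By Lemma 4.3(a), there is $v\in V'\setminus X'$ with $g_v\in K_{X'}$. Since $v\notin X'$, we have $g_v\notin K_X$.

Put $G=\operatorname{acl}(FK_W)$, so that $T\cap G=K_W$ by Lemma 4.3. Let $p$ list the monomials of a basis of $X$ modulo $W$. Let $q$ list those of a basis of $X'$ modulo $X$, and write $h_\alpha$ for the exponent of $q^\alpha$. We have four properties.

- **(P1)** The exponents of the $p_i$ lie in $G$.
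- **(P2)** $h_\alpha\in G(p)$, and $h_\alpha\notin G$ if $\alpha\ne0$. Otherwise the corresponding vector would lie in $X$.
- **(P3)** $g_v$ is a nonconstant rational function of $q$ over $G(p)$.
- **(P4)** For each $j$, the tuple $p$ is algebraically independent over $GC_j$.

For (P4), apply Lemma 4.1(a) over $\operatorname{acl}(FC_j)$ to $p$ together with the monomials of a basis of $W$ modulo $W_j$.

**Step 1: a grid of copies.** Fix $M\ge2$ and put $L_0=E$. For $j=1,\dots,N$, take independent copies
$$\iota_{j,1},\dots,\iota_{j,M}:L_{j-1}\to L_j\quad\text{over}\quad B_j=\operatorname{acl}\big(G\,C_{u^j}(L_{j-1})\big).$$
The field $B_j$ is differential by Lemma 5.1. For $\varepsilon\in\{1,\dots,M\}^N$, put
$$\sigma_\varepsilon=\iota_{N,\varepsilon_N}\circ\dots\circ\iota_{1,\varepsilon_1}:E\to L_N.$$
These embeddings fix $G$, and they have two further properties.

- **(G1)** The restriction of $\sigma_\varepsilon$ to $C_j$ does not depend on $\varepsilon_j$.
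- **(G2)** If $\varepsilon\ne\varepsilon'$, then $(\sigma_\varepsilon p,\sigma_{\varepsilon'}p)$ is algebraically independent over $G$.

For (G1), the first $j-1$ embeddings send $C_j$ into $B_j$, on which all the $\iota_{j,t}$ agree.

For (G2), let $j$ be the last coordinate where $\varepsilon$ and $\varepsilon'$ differ. Let $\tau,\tau':E\to L_{j-1}$ be the composites of their first $j-1$ embeddings. By (P4), $\tau p$ is algebraically independent over $G\,\tau(C_j)$. Fact C, applied to $\Delta_{u^j}$ and $\tau(E)$, shows that it is algebraically independent over $B_j$. The same holds for $\tau'p$. At step $j$ these tuples enter different copies, so Fact D makes them jointly independent. The remaining embeddings are the same for both, which proves (G2).

Let $\widehat C$ be the field of constants of $L_N$, and put $\widehat G=\operatorname{acl}(G\widehat C)$. By Fact C, each $\sigma_\varepsilon p$ is algebraically independent over $\widehat G$. By (P1), the ratios $\sigma_{\varepsilon'}p_i/\sigma_\varepsilon p_i$ are constant. Hence
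$$H=\operatorname{acl}\big(\widehat G(\sigma_\varepsilon p)\big)$$
does not depend on $\varepsilon$. It is a differential field containing $\widehat C$.

**Step 2: the copies of $q$ are pairwise unrelated.** Let $\varepsilon\ne\varepsilon'$, and let $\alpha,\beta$ be integer vectors that are not both zero. We claim that
$$\eta:=\sigma_\varepsilon(q^\alpha)/\sigma_{\varepsilon'}(q^\beta)\notin H.\tag{4}$$

Put $Z=\sigma_\varepsilon p$ and $c_i=\sigma_{\varepsilon'}p_i/Z_i\in\widehat C$. By (G2), the $c_i$ are algebraically independent over $G$. Expand $h_\alpha=\sum_\gamma\kappa_\gamma p^\gamma$ and $h_\beta=\sum_\gamma\kappa'_\gamma p^\gamma$ over $G$. The exponent of $\eta$ then has the following expansion over $\widehat G$:
$$\theta:=\sigma_\varepsilon h_\alpha-\sigma_{\varepsilon'}h_\beta=\sum_\gamma(\kappa_\gamma-c^\gamma\kappa'_\gamma)Z^\gamma.$$
For $\gamma\ne0$ we have $c^\gamma\notin G$, so the coefficient of $Z^\gamma$ vanishes only if $\kappa_\gamma=\kappa'_\gamma=0$. By (P2), it follows that $\theta\notin\widehat G$.

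Now $(Z,\eta)$ is a tower over $\widehat G$. If $\eta\in H$, then Lemma 4.1(a) puts some nontrivial monomial $Z^\gamma\eta^m$ in $\widehat G$. We have $m\ne0$ because $Z$ is algebraically independent. Lemma 4.1(b) and (P1) then give $\theta\in\widehat G$, a contradiction. This proves (4).

**Step 3: the copies of $g_v$ are linearly independent.** All entries of all the $\sigma_\varepsilon q$ have exponents in $H$, so together they form a tower over $H$. Let $\Gamma$ be the lattice of their monomials, modulo those monomials that lie in $H$. By Lemma 4.1, $\Gamma$ is free, and monomials representing a basis of $\Gamma$ are algebraically independent over $H$. We take expansions over $H$ in these monomials.

Let $A_\varepsilon\subseteq\Gamma$ be generated by the entries of $\sigma_\varepsilon q$. By (4), $A_\varepsilon\cap A_{\varepsilon'}=0$ whenever $\varepsilon\ne\varepsilon'$. The case $\beta=0$ of (4), with Lemma 4.1(a), also shows that $\sigma_\varepsilon q$ is algebraically independent over $H$.

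By (P3) and (2), the support of $\sigma_\varepsilon g_v$ lies in $A_\varepsilon$ and contains a nonzero vector. That vector occurs in the support of no other copy. So no nontrivial integer combination of the $\sigma_\varepsilon g_v$ lies in $H$.

**Step 4: counting.** Extend the tower of Step 3 by the $M^N$ elements $\sigma_\varepsilon y^v$. By Step 3 and Lemma 4.1(b), no nontrivial monomial in these elements lies in $H$. By Lemma 4.1(a), they are algebraically independent over $H$, and hence over $G$.

Since $v\in V'$, there are finite sets $S_j\subseteq C_j$, not depending on $M$, such that $y^v$ is algebraic over $G(S_1,\dots,S_N)$. By (G1), all copies of these sets together contain at most $M^{N-1}\sum_j|S_j|$ elements. Comparing transcendence degrees over $G$ gives
$$M^N\le M^{N-1}\sum_j|S_j|.$$
This is false for large $M$. ∎

## 6 Optimality theorem

**Theorem 6.1.** *Let $k\ge1$, and let $f:U\to\mathbb R$ be computed by an exp-rational program with at most $r$ exponentials. Suppose that a smooth $k$-circuit of depth $d$, of any size, computes $f$ or $\nabla f$ exactly on some nonempty open subset of $U$.*

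*Then some fused $k$-program of depth at most $4d$, containing at most $3r^2$ exponentials, computes $f$ on a dense open subset of $U$. Its reverse-mode transform computes $\nabla f$ there at the same depth. Consequently,*
$$\operatorname{depth}_k(f)\le\operatorname{fuse}_k(f)\le4\operatorname{depth}_k(f),$$
$$\operatorname{depth}_k(\nabla f)\le\operatorname{fuse}_k(f)\le4\operatorname{depth}_k(\nabla f).$$

*Proof.* Take the stages (3) and put $V_t=\Lambda(F_t)$. We show by induction that the monomials of a basis of $V_t$ can be computed in depth $4t$. Any element of $K_{V_t}$ is then available by arithmetic. The case $t=0$ holds because $V_0=0$.

For the inductive step, use the notation of Proposition 5.4 with $F=F_t$, $V=V_t$ and $V'=V_{t+1}$. Put $s=\operatorname{rank}(W/V)$ and $s'=\operatorname{rank}(V'/W)$. Select at most $s$ of the $W_j$ whose sum with $V$ has finite index $m$ in $W$.

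*Rounds 1 and 2.* Apply Proposition 5.3 to the selected primitives in parallel, with this $m$. Each vector $w$ in a basis of $W$ modulo $V$ satisfies $mw=v+\sum_im_iw_i$, where $v\in V$ and the $w_i$ come from the selected bases. Hence
$$y^w=\exp(g_v/m)\prod_i\exp(g_{w_i}/m)^{m_i}.$$
Since $g_v\in K_V$, the first factor can be computed in round 1. So $K_W$ is available after two rounds.

*Round 3.* The monomials of a basis of $X$ modulo $W$ have exponents in $K_W$. Compute them by single exponentials.

*Round 4.* By Proposition 5.4, the monomials of a basis of $V'$ modulo $X$ have exponents in $K_X$. Compute them likewise.

This step uses at most $2s^2+s+s'\le3(s+s')^2$ exponentials. The numbers $s+s'$ sum to at most $r$ over all steps, which gives the bound $3r^2$.

The outputs of the circuit lie in $F_d$. If the circuit computes $f$, then $f\in F_d$. If it computes $\nabla f$, then $f\in F_d$ by Lemma 4.1(c). In both cases
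$$f\in T\cap F_d=K_{V_d},$$
so the fused program computes $f$.

This program divides only by products of exponentials and by finitely many nonzero elements of $T$. It is therefore defined and correct on a dense open subset of $U$. Lemma 3.1 gives the remaining claims. ∎

## 7 Beyond straight-line programs

### 7.1 Folds

Let $A\in\mathbb R^{b\times b}$ be invertible, with no zero entry. For inputs $a_1,\dots,a_\ell\in\mathbb R^b$, define
$$x_0=0,\qquad z_i=Ax_{i-1}+a_i,\qquad x_i=\tanh z_i,\qquad f_\ell=\sum_{\beta=1}^b x_{\ell,\beta},$$
where tanh acts on each coordinate.

**Theorem 7.1.** *Both $\operatorname{depth}_k(f_\ell)$ and $\operatorname{depth}_k(\nabla f_\ell)$ lie between*
$$\frac{\ell}{\lfloor k/b\rfloor+5}\qquad\text{and}\qquad\left\lceil\frac{\ell}{\max(1,\lfloor k/b\rfloor)}\right\rceil.$$

*Proof.* For the upper bound, $x_{i+j}$ is a function of the $jb$ reals in $z_{i+1},a_{i+2},\dots,a_{i+j}$. One kernel therefore performs $\lfloor k/b\rfloor$ steps. One round of single exponentials always performs one step. Now apply Lemma 3.1.

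For the lower bound, use the tower $g_{i,\beta}=2z_{i,\beta}$, ordered by the time $i$. The Jacobian of $z$ with respect to $a$ is unitriangular, so this tower is a normal form as in Lemma 4.2. Let $e_{i,\beta}$ be the standard basis vectors of its lattice. Let $\operatorname{top}(V)$ be the latest time at which a vector of $V$ has a nonzero coordinate, with $\operatorname{top}(0)=0$.

We have $x_{j,\beta}=(y_{j,\beta}-1)/(y_{j,\beta}+1)$, whose support is $\mathbb N e_{j,\beta}$. Consider an element of $T_0$ plus a constant linear combination of the $x_{j,\beta}$. By (2), if it lies in $K_V$, then $e_{j,\beta}\in V$ whenever $x_{j,\beta}$ has a nonzero coefficient. This has three consequences.

1. Suppose that $v\in V^+$ has latest time $i\ge2$. Since $A$ is invertible, some $x_{i-1,\beta}$ occurs in $g_v$, so $e_{i-1,\beta}\in V$. Hence $\operatorname{top}(V^+)\le\operatorname{top}(V)+1$.
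2. A closed lattice $W$ contains every $e_{j,\beta}$ with $j\le\operatorname{top}(W)-2$. This follows from item 1 and downward induction, because $A$ has no zero entry.
3. If $f_\ell\in K_V$, then $\operatorname{top}(V)=\ell$.

Now consider one primitive, as in Proposition 5.2. Put $m=\operatorname{top}(\Lambda(F))$ and $m'=\operatorname{top}(W)$. Let $m<j\le m'-3$ and $D\in\Delta_u$. By item 2, both $Dz_j$ and $Dz_{j+1}$ lie in $F^b$. The chain rule gives
$$Dz_{j+1}=A\,\operatorname{diag}(1-x_j^2)\,Dz_j+Da_{j+1}.$$
So $(1-x_{j,\beta}^2)\,Dz_{j,\beta}\in F$ for each $\beta$. Since $j>m$, the element $x_{j,\beta}$ is transcendental over $F$. Therefore $Dz_{j,\beta}=0$.

All these $z_{j,\beta}$ thus lie in $C_u(E)$. Their gradients are linearly independent, so $b(m'-3-m)\le k$.

By Proposition 5.4 and item 1, a whole round increases $\operatorname{top}$ by at most $\lfloor k/b\rfloor+5$. A circuit of depth $d$ for $f_\ell$ or $\nabla f_\ell$ has $f_\ell\in K_{V_d}$, as in Theorem 6.1. Item 3 completes the proof. ∎

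### 7.2 Associative array operations

**Corollary 7.2.** *Fix $A$ as above. Consider a first-order term built from smooth scalar operations, let bindings, tuples, shifts, `map2`, and `reduce`, `scanl` and `scanr` with associative operators. The operators may be nested and may have free variables. No single such term computes $f_\ell$ for every $\ell$, and none computes $\nabla f_\ell$ for every $\ell$.*

*Proof.* A fixed term has scalar operations of bounded arity $k$, arrays of length $O(\ell)$, and a fixed nesting depth $p$ of array operations. By associativity, each reduction and each entry of a scan can be evaluated by a balanced tree. The term then unrolls to a smooth $k$-circuit of depth $O((\log\ell)^p)$. This contradicts Theorem 7.1 for large $\ell$. ∎

### 7.3 Conditionals and roots

Theorems 6.1 and 7.1 still hold if the competing circuit has two more operations for free.

- **Sign tests.** Any nonempty open set contains a smaller one on which a given continuous function is positive, negative or identically zero. Treating the finitely many tests in order fixes all branches on a nonempty open set.
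- **Simple roots.** The circuit may take a smooth branch of a simple root of a polynomial whose coefficients are earlier values. Such a root stays in the current stage, because stages are algebraically closed.

## 8 Discussion and future work

**Cost model.** Theorem 6.1 bounds rounds and exponentials. It gives no bound on arithmetic work and no efficient procedure for finding the fused program. For the folds of Section 7, the upper bound comes from ordinary blocking. We do not know whether the factor four can be reduced.

**Smoothness and exactness.** Some regularity is necessary. With continuous unary primitives, Kolmogorov's theorem [Kol57] gives depth two for every continuous function on a cube. Exactness is also necessary while size is free, since polynomials have depth zero and approximate every such function.

**More source operations.** The competing circuit may use logarithms, but the source program may not. An extension to all elementary programs would have to account for changes of coordinates such as the one in Example 1.1.

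## 9 Related Work

**Efficiency of reverse mode.** Baur and Strassen [BS83] bound the size of a gradient circuit by that of the original circuit, and Kaltofen and Singer [KS91] also preserve depth. Functional accounts of efficient reverse mode include [HS22, KKP+22, SV24], and [BLHO23] treats reductions and scans. These results compare a derivative with a given program. Theorem 6.1 compares it with all smooth circuits for the same gradient.

**Parallel recurrences.** Kogge and Stone [KS73] parallelize recurrences that have a suitable associative structure. Kung [Kun76] and Cucker [Cuc92] prove limits on parallelism by degree arguments, which require algebraic operations. Merrill et al. [MJL+26] show that nonlinear recurrent networks with polynomial precision can solve P-complete problems. Their separation covers finite precision but assumes $\mathrm{NC}\ne\mathrm P$.

**Superpositions and elementary functions.** Liouville's theory, as presented by Ritt [Rit48], classifies elementary functions by their nesting of exponentials and logarithms, with algebraic operations free. Our depth is an analogue that admits arbitrary smooth functions of several variables. Ostrowski [Ost20] used differential equations to rule out smooth superpositions, and Filom et al. [FKF20] derive such equations for a fixed network architecture. We know of no earlier result that eliminates arbitrary smooth primitives at a constant loss in depth.

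**Sources of the techniques.** Lemmas 4.1 and 4.2 are forms of classical results of Ax, Rosenlicht and Risch [Ax71, Ros76, Ris79]. The grid in Proposition 5.4 adapts to differential fields the iterated relatively independent joinings of Host and Kra [HK05]. Kernels are a semantic counterpart of the bounded-input cones used in lookup-table mapping [CD94].

## 10 Conclusion

For exact evaluation of exp-rational programs and their gradients, arbitrary smooth primitives reduce transcendental depth by at most a factor of four beyond rewriting, fusion and reverse mode (§6). The proof tracks a lattice of exponentials (§4) through each round of the competing circuit (§5). The same analysis shows that dense tanh recurrences remain sequential under every smooth extension of bounded arity (§7).
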